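# Recovering the partition of a level set Cox process when the class intensities cross

Claude

*Autonomous unpublished manuscript*

**Abstract.** A level set Cox process divides a domain into classes by thresholding a Gaussian field, and gives each class its own log-Gaussian intensity. We ask how accurately the partition can be recovered from a pattern with order $n$ points. The class intensities are independent, so they can cross on the interface, and there the jump that reveals the interface vanishes. We show that such crossings change the rate of recovery.

In the plane, let the level set field have Matérn smoothness $\nu>4/3$, let the rougher class field have smoothness $\beta$, and put $H=\min(\beta,1)$. Without a crossing, the misclassified area has the classical order $n^{-\nu/(\nu+1)}$. With a crossing, it has order $n^{-(\nu+H)/(\nu+1+2H)}$, and asymptotically all of it lies near the crossings. Rougher class fields therefore give faster recovery. The posterior attains these rates, and no estimator does better, even if it is given the class fields. The bounds match up to constants for $\beta\ne1$ and up to $n^{o(1)}$ for $\beta=1$. In dimension $d$ there is a transition at $\nu=d-1$, where the rate is $n^{-1/2}\log n$. We also find the optimal exponent in Hausdorff distance.

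## 1 Introduction

The log-Gaussian Cox process [15] describes a point pattern through one continuous random intensity surface. Hildeman, Bolin, Wallin and Illian [8] introduced the level set Cox process (LSCP) for patterns that behave differently in different, unknown, regions. With two classes, its intensity is

$$
\lambda(x)=e^{G_1(x)}\,1\{F(x)>0\}+e^{G_2(x)}\,1\{F(x)\le0\},\tag{1}
$$

where $F,G_1,G_2$ are independent Gaussian fields. Their motivating example is a rainforest plot containing an unmapped swamp, and classifying the regions is one of the stated uses of the model.

How well can the regions be recovered? The interface shows in the data only through the jump $G_1-G_2$, and nothing in (1) keeps this jump away from zero. The jump vanishes on a null subset of the interface, often a finite set, so one might expect this to be harmless for an integrated loss such as misclassified area. We show that in the plane these points determine the rate.

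The closest earlier results concern edge estimation. For a boundary of smoothness $\nu$ in dimension $d$, the minimax rate in symmetric difference is $n^{-\nu/(\nu+d-1)}$ [11, 13]. Bayesian, Gibbs posterior and neural network methods attain it up to logarithms [12, 16, 10]. These results assume that the two sides are uniformly separated. Margin conditions [14, 17] allow a weak signal near the boundary, but the boundary is then a level set of the regression function, which it is not in (1). For level set priors, Afkham et al. [1] prove posterior convergence for piecewise constant inclusions. For the LSCP itself, [8] proves convergence of discretizations for fixed data, and Gonçalves and Dias [6] give exact sampling when the class intensities are constant.

A vanishing jump plays a role similar to a vanishing design density in regression, studied by Hall et al. [7] and Gaïffas [4]. We borrow from that literature the idea of a bandwidth set by the local amount of information. Here that amount is itself unknown, since it depends on two nonparametric fields evaluated along the unknown interface. To our knowledge, the rates with crossings are new, also as results on edge estimation.

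Section 2 specifies the model and describes its crossings. Section 3 states the rates, Section 4 specializes them to the plane, and Section 5 discusses limitations. Appendix A develops the tools and Appendix B proves the main statements.

## 2 The model and its properties

### 2.1 The two-class model

As in the theoretical part of [8], we use periodic boundary conditions. The domain is $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. Let $X_0,X_1,X_2$ be independent centered Gaussian fields with covariance operators

$$
\tau_k^2(\kappa_k^2-\Delta)^{-\nu_k-d/2},\qquad \kappa_k,\nu_k>0,\quad \tau_0,\tau_1>0,\quad\tau_2\ge0,\quad \nu_1\le\nu_2 .
$$

Put $F=X_0+\mu_0$ and $G_k=X_k+\mu_k$, where the means are smooth and the threshold is absorbed in $\mu_0$. Given $X=(F,G_1,G_2)$, we observe a Poisson process $Y_n$ with intensity $n\lambda$.

The *classification* $Z$ equals $1$ where $F>0$ and $-1$ elsewhere. The *interface*, the *jump* and the *crossing set* are

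$$
\Gamma=\{F=0\},\qquad J=G_1-G_2,\qquad \mathcal C=\Gamma\cap\{J=0\}.
$$

We write $|\cdot|$ for volume, $\sigma$ for surface measure on $\Gamma$, and

$$
\nu=\nu_0,\qquad\beta=\nu_1,\qquad H=\min(\beta,1),\qquad D=\nu+d-1 .
$$

The following is assumed throughout.

**Assumption 1.** $\nu>2d/(d+1)$ and $\beta\notin(1,\,2-2/d]$.

In the plane this says only that $\nu>4/3$. It is weaker than the Morse assumption on $X_0$ in [8].

### 2.2 Model examples

The choice $\tau_2>0$ gives two random classes. The choice $\tau_2=0$ with constant $\mu_2$ gives one random and one constant class, which is the structure used for the rainforest data in [8]. In both cases $(F,J)$ has full support among pairs of continuous functions. Hence the events $\{\mathcal C\ne\emptyset\}$ and $\{\mathcal C=\emptyset,\ \Gamma\neq\emptyset\}$ both have positive probability. A model with two distinct constant intensities has no crossings.

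### 2.3 Model properties

**Proposition 1.** Almost surely, $\nabla F\ne0$ on $\Gamma$, and $\Gamma\setminus\mathcal C$ is dense in $\Gamma$. If $\beta>1$, then almost surely the gradient of $J$ along $\Gamma$ does not vanish on $\mathcal C$.

The next proposition measures how much of the interface has a small jump. The limit in it is an occupation density [5].

**Proposition 2.** Almost surely,

$$
\Theta=\lim_{u\downarrow0}u^{-1}\sigma\{|J|\le u\}
$$

exists and is finite. Almost surely on $\{\mathcal C\neq\emptyset\}$, the following hold.

1. If $\beta\ne1$, then $\Theta>0$.
2. If $\beta=1$ and $\varepsilon>0$, then $\sigma\{|J|\le u\}\ge u^{1+\varepsilon}$ for all small $u$.

Both propositions are proved in Appendix B.

## 3 Inference for the partition

The two classes may have the same law, so we measure error up to an exchange of labels:

$$
L(\hat Z,Z)=\min\big(|\{\hat Z\ne Z\}|,\ |\{-\hat Z\ne Z\}|\big).
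$$

Let $X'$ be a draw from the posterior given $Y_n$. Primes denote the objects derived from it. Probabilities refer to the joint law of fields, data and draw.

We write $V_n\lesssim_P a_n$ on an event $E$ if $\lim_{t\to\infty}\limsup_n P(E,\ V_n>ta_n)=0$. We write $V_n\gtrsim_P a_n$ on $E$ if the same holds with $V_n<a_n/t$ in place of $V_n>ta_n$. Define

$$
r_n=\begin{cases}
n^{-\nu/D},&\nu<d-1,\\
n^{-1/2}\log n,&\nu=d-1,\\
n^{-(\nu+H)/(D+2H)},&\nu>d-1 .
\end{cases}
$$

**Theorem 1.** Let $\hat Z$ be any estimator. It may be randomized, and it may use $G_1$ and $G_2$ as well as $Y_n$.

1. On $\{\mathcal C\ne\emptyset\}$ we have $L(Z',Z)\lesssim_P r_n$. On the same event, $L(\hat Z,Z)\gtrsim_P r_n$ if $\beta\neq1$, and $L(\hat Z,Z)\gtrsim_P r_nn^{-\varepsilon}$ for every $\varepsilon>0$ if $\beta=1$.
2. On $\{\mathcal C=\emptyset,\ \Gamma\ne\emptyset\}$ we have $L(Z',Z)\lesssim_P n^{-\nu/D}$ and $L(\hat Z,Z)\gtrsim_P n^{-\nu/D}$.
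3. Label $Z'$ so that $L(Z',Z)=|\{Z'\ne Z\}|$. Then, for every $\theta>0$,
$$
|\{Z'\ne Z,\ |J|\ge\theta\}|\lesssim_P n^{-\nu/D}.
$$

In Hausdorff distance $d_{\rm H}$, crossings matter in every dimension. Put

$$
\ell_*=n^{-1/(D+2H)},\qquad u_\ell=(n\ell^{D})^{-1/2},
$$

and note that $u_{\ell_*}=\ell_*^H$.

**Theorem 2.** Let $\varepsilon>0$. On $\{\mathcal C\ne\emptyset\}$ we have $d_{\rm H}(\Gamma',\Gamma)\lesssim_P\ell_*^{\nu-\varepsilon}$, and every estimator $\hat\Gamma$ based on $Y_n$ satisfies $d_{\rm H}(\hat\Gamma,\Gamma)\gtrsim_P\ell_*^{\nu+\varepsilon}$.

Both theorems remain true when $\tau_k$, $\kappa_k$ and $\mu_k$ are drawn from a prior, with the $\nu_k$ fixed. See Appendix B for the proofs.

A heuristic explains the three regimes. The prior allows the interface to move by $\ell^\nu$ over a patch of diameter $\ell$. This relabels a volume $\ell^D$, which the data detect only if the jump exceeds $u_\ell$. The part of $\Gamma$ with a smaller jump has area of order $u_\ell$, so scale $\ell$ contributes an error $\ell^\nu u_\ell$. That part contains whole patches only while $\ell^H\le u_\ell$, that is, while $\ell\le\ell_*$. Summing over dyadic scales from $n^{-1/D}$ to $\ell_*$ gives $r_n$.

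## 4 Application to planar models

For $d=2$, Assumption 1 implies $\nu>d-1$, so a crossing always slows recovery. The table lists the exponent $a$ in the rate $n^{-a}$.

| $\nu$ | Area, no crossing | Area, crossing, $\beta=1/2$ | Area, crossing, $\beta\ge1$ | Hausdorff, crossing, $\beta\ge1$ |
|---|---|---|---|---|
| $3/2$ | $3/5$ | $4/7$ | $5/9$ | $1/3$ |
| $2$ | $2/3$ | $5/8$ | $3/5$ | $2/5$ |
| $3$ | $3/4$ | $7/10$ | $2/3$ | $1/2$ |

The exponent decreases with $H$. Rough class fields are harder to estimate, but a rough jump leaves zero faster, and only the second effect enters the rate. Not knowing the class fields costs at most a constant factor when $\beta\ne1$.

For $\beta>1$, Proposition 1 shows that $\mathcal C$ is finite. If it is nonempty, the theorems imply that a fraction tending to one of the misclassified area lies in discs of any fixed radius around these finitely many points.

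## 5 Discussion

Replacing constant class intensities by independent random fields changes the optimal rate of segmentation. The posterior adjusts to this without being told whether or where the intensities cross.

The results concern the continuous two-class model without a nugget, and they hold in probability for fields drawn from that model. They do not cover $\nu\le4/3$ in the plane, where Proposition 1 no longer guarantees a regular interface. This excludes the value $\nu=1$ used in the data analysis of [8]. For $\beta=1$ we obtain the exponent but not possible logarithmic factors. These cases, and models with more classes, are left open.

## Appendix A. Theoretical results

Constants $c,C>0$ may depend on the model and on the numbers $\eta,A$ fixed below, but not on $n$, location or scale. Throughout, $n$ is large and scales are small.

### A.1 Gaussian fields

We use three standard properties.

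*Splitting.* For $k=0,1$, the Cameron–Martin space of $X_k$ is the Sobolev space of order $\nu_k+d/2$. If the squared norms of $h_1,\dots,h_R$ sum to at most one, subtracting $\sum h_j\otimes h_j$ leaves the covariance nonnegative. We may then write

$$
X_k=X_k^\circ+\sum_j\xi_jh_j,\tag{2}
$$

with independent standard normal $\xi_j$, independent of $X_k^\circ$. A *bump at scale $\ell$* is a function $\chi$ supported in a ball of radius $C\ell$, with $|\partial^\alpha\chi|\le C_\alpha\ell^{-|\alpha|}$. Interpolation between integer Sobolev norms shows that $\ell^{\nu_k}\chi$ has bounded norm.

*Shifting.* For $k=0,1$, the spatial average of $X_k$ is a nondegenerate normal variable, independent of the increments of $X_k$. Thus $F(x)$ and $J(x)$ have bounded conditional densities given the increments of $F$ and $J$.

*Blocks.* Let $(f,\gamma)$ be $(F,\nu)$, $(G_k,\beta)$ or $(J,\beta)$. Write $f=\sum_{i\ge0}f^{(i)}$, where $f^{(i)}$ for $i\geq1$ contains the random Fourier modes with frequency of modulus in $(2^{i-1},2^i]$. The mean and the remaining modes form $f^{(0)}$. The blocks are independent. For cubes $Q$ of side $3\cdot2^{-i}$, the variables

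$$
2^{i(\gamma-|\alpha|)}\sup_Q|\partial^\alpha f^{(i)}|\tag{3}
$$

have sub-Gaussian tails, uniformly in $i$ and $Q$. Indeed, each derivative of the rescaled block has bounded second moment, so Sobolev embedding and Gaussian concentration apply.

It follows that $f\in C^s$ for $s<\gamma$. It also follows, for integers $r\geq0$ with $r+1\ne\gamma$, that

$$
E\inf_{\deg P\le r}\ \sup_{B(x,\ell)}|f-P|\le C\ell^{\min(\gamma,r+1)}.\tag{4}
$$

To see (4), use Taylor polynomials for the blocks with $2^i\ell\le1$, at expected cost $C\ell^{r+1}2^{i(r+1-\gamma)}$. Each remaining block has expected supremum at most $C2^{-i\gamma}(1+\log(2^i\ell))$.

### A.2 Local description of the interface

Fix $\eta>0$, which may be arbitrarily small, such that $\nu-\eta\notin\mathbb N$, $2\eta<\min(\nu-1,H)$ and

$$
(\nu-3\eta)(H-\eta)>H+2d\eta .\tag{5}
$$

This is possible because $\nu>1$. For $A\ge1$, call $X$ *regular* if

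- (R1) $\|F\|_{C^{\nu-\eta}}\le A$ and $|F|+|\nabla F|\ge1/A$ everywhere;
- (R2) $\|G_k\|_{C^{H-\eta}}\le A$ for $k=1,2$.

By Proposition 1, whose proof uses only Section A.1, this has probability tending to one as $A\to\infty$. It therefore suffices to prove the theorems on the event that $X$ and $X'$ are regular, with $A$ fixed. Under (R1), $\nabla F$ is $\eta$-Hölder and $\sigma(\Gamma\cap B(x,\ell))\le C\ell^{d-1}$.

Put $b=1/(4A\sqrt d)$. A *chart* is a pair $(y,i)$ with $y\in\Gamma$ and $|\partial_iF(y)|\ge b$. Write points as $(s,v)$, where $v$ is the $i$th coordinate and $s=0$ at $y$. In a neighborhood of $y$ of fixed size, $\Gamma$ is a graph $v=\psi(s)$ with $\|\psi\|_{C^{\nu-\eta}}\le C$. Integrals over charts are taken with respect to $\sigma$ and summed over $i$.

Let $I_\ell=[-\ell,\ell]^{d-1}$ and $m=\lfloor\nu\rfloor^2$. For each chart define

$$
M_\ell=\ell^{-\nu}\min_{\deg p\le m}\ \sup_{I_\ell}|\psi-p| .
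$$

**Lemma 1.** Under (R1), $M_\ell\le C\ell^{-\eta}$. Moreover, $E\big[1_{\rm(R1)}\int M_\ell\,d\sigma\big]\le C$.

*Proof.* The Taylor polynomial $p_0$ of $\psi$ has error $O(\ell^{\nu-\eta})$ on $I_\ell$, which gives the first claim. By the mean value theorem,

$$
F(s,p_0(s))=\partial_iF(y)\,(p_0-\psi)(s)+O(\ell^\nu).
$$

For a polynomial $P$ of degree at most $\lfloor\nu\rfloor$, put $p(s)=p_0(s)-P(s,p_0(s))/\partial_iF(y)$. Then $\deg p\le m$ and

$$
\sup_{I_\ell}|p-\psi|\le C\ell^\nu+C\sup_{B(y,C\ell)}|F-P| .
$$

Cover $\mathbb T$ by $O(\ell^{-d})$ balls $B(x,\ell)$. Such a ball meets $\Gamma$ only if $|F(x)|\le C\ell$, and then in area at most $C\ell^{d-1}$. Given the increments of $F$, that inequality has probability at most $C\ell$. The best polynomial approximation error on $B(x,C\ell)$ depends only on the increments, and its mean is $O(\ell^\nu)$ by (4). Sum over the balls. ∎

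Divide $I_\ell$ into $K^{d-1}$ congruent cubes, called *cells*. There is $c_0\in(0,1]$ such that, for all large $K$:

**(P)** Every polynomial $q$ of degree at most $m$ satisfies $|q|\ge c_0\sup_{I_\ell}|q|$ throughout more than half of the cells.

To see this, normalize so that $\ell=1$ and $\sup|q|=1$. By compactness, $\{|q|<2c_0\}$ fills less than half of the cube for a small uniform $c_0$. The gradients are uniformly bounded, so for large $K$ this set contains every cell that meets $\{|q|<c_0\}$.

Fix such a $K$ with $K^{d-1}\ge2^dR$, where $R=\lceil4d/\eta\rceil$. For a cell $U$, put

$$
a_U=\log\int_Ue^{G_1(s,\psi(s))}ds-\log\int_Ue^{G_2(s,\psi(s))}ds .
$$

The chart is *$(\ell,u)$-visible* if $|a_U|\ge u$ for at least half of the cells.

**Lemma 2.**

(a) For $F$ satisfying (R1) and any chart,
$$
P(\text{not }(\ell,u)\text{-visible}\mid F)\le Cu\min(1,u\ell^{-H}).
$$

(b) The probability that $X$ is regular and some chart is not $(\ell_*,\ell_*^{H+\eta})$-visible tends to zero.

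*Proof.* Sort the cells into $2^{d-1}$ parity classes. A chart that is not visible has $R$ pairwise non-touching cells $U_1,\dots,U_R$ with $|a_{U_j}|<u$. There are boundedly many such tuples, so we fix one.

Adding a constant to $G_1$ adds it to every $a_U$. By shifting, $a_{U_1}$ has a bounded density given $a_{U_1}-a_{U_2}$. For (a) it therefore suffices to show

$$
P(|a_{U_1}-a_{U_2}|<2u\mid F)\le Cu\ell^{-H}.\tag{6}
$$

*Case $\beta\le1$.* Apply (2) to $X_1$ with $h_j=c\ell^H\chi_j$. Here the bump $\chi_j$ equals one on the graph over $U_j$ and zero on the graphs over the other chosen cells. Then $a_{U_j}=a_j^\circ+c\ell^H\xi_j$, with $(a_j^\circ)$ independent of $(\xi_j)$. This proves (6). It also bounds the probability in (a) by $C(u\ell^{-H})^R$.

Apply the latter bound with $\ell=\ell_*$ and $u=2\ell_*^{H+\eta}$ on an $\ell_*^3$-net of the charts, for each $i$. The total failure probability is $O(\ell_*^{R\eta-3d})\to0$. For regular $X$, moving $y$ by $\ell_*^3$ changes each $a_U$ by $O(\ell_*^{3(H-\eta)})=o(\ell_*^{H+\eta})$. This proves (b).

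*Case $\beta>1$.* The cells $U_1,U_2$ are separated by at least $2\ell/K$ in some coordinate $s_r$. Apply (2) with one smooth function $h$ equal to $cs_r$ near $y$. The derivative of $a_{U_1}-a_{U_2}$ in $\xi$ is a difference of weighted averages of $h$ over the two cells. It has constant sign and modulus at least $c\ell$, which proves (6).

For (b), Proposition 1 and compactness show that, uniformly over charts, $J(s,\psi(s))$ is within $o(\ell_*)$ on $I_{\ell_*}$ of an affine function with supremum norm at least $c(X)\ell_*$. Here $c(X)>0$ almost surely. By (P), for large $n$ the jump has constant sign and modulus at least $c_0c(X)\ell_*/2$ on each of more than half of the cells. The same bound holds for $|a_U|$ on those cells, and it eventually exceeds $\ell_*^{1+\eta}$. ∎

### A.3 Comparing the truth with a posterior draw

Put $\Lambda(S)=\int_S\lambda$. A *strip* is a set of diameter less than $1/2$ of the form

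$$
\{(s,v):s\in U,\ p(s)<v\le p(s)+t\},
$$

where $v$ is any of the coordinates, $U$ is a cube and $\deg p\le m$. Strips are semialgebraic of bounded complexity, so they form a VC class.

**Lemma 3.** Conditionally on a regular $X$, the following hold uniformly.

(a) With probability tending to one, every strip with $|S|\ge1/n$ satisfies
$$
|Y_n(S)/n-\Lambda(S)|\le(\log n)^2\sqrt{|S|/n}.
$$

(b) For a set $\mathcal T$ with $|\mathcal T|\ge1/n$, put
$$
\Xi(\mathcal T)=\sqrt{n/|\mathcal T|}\ \sup_{\text{strips }S\subset\mathcal T}|Y_n(S)/n-\Lambda(S)| .
$$
Then $E[\Xi(\mathcal T)^4\mid X]\le C$.

*Proof.* Let $Q_N$ be the empirical measure of $N$ independent points with law $Q$. Over a VC class, $E\sup_S|Q_N(S)-Q(S)|^4\le CN^{-2}$ [18, Theorems 2.6.4 and 2.14.1]. Also, for $N\geq2$, with probability at least $1-1/N$,

$$
|Q_N(S)-Q(S)|\le C\big(\sqrt{Q(S)\log N/N}+\log N/N\big)
$$

for all $S$ [3, Theorem 5.1]. Condition on $N=Y_n(\mathcal T)$ and let $Q$ be $\Lambda$ normalized on $\mathcal T$. For $S\subset\mathcal T$,

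$$
|Y_n(S)-n\Lambda(S)|\le N|Q_N(S)-Q(S)|+|N-n\Lambda(\mathcal T)|\,Q(S).
$$

Since $N$ is Poisson with mean comparable to $n|\mathcal T|$, this gives (b). Taking $\mathcal T=\mathbb T$ gives (a). ∎

The upper bounds use only one property of the posterior: $(X',Y_n)$ has the same law as $(X,Y_n)$.

Call $F$ and $F'$ *$\delta$-aligned* if, wherever $F(x)F'(x)\le0$, both values have modulus less than $\delta$ and some $e\in\{\pm e_1,\dots,\pm e_d\}$ satisfies $\partial_eF(x)>2b$ and $\partial_eF'(x)>2b$.

**Lemma 4.** For each $\delta>0$, the probability that $X,X'$ are regular and neither $F'$ nor $-F'$ is $\delta$-aligned with $F$ tends to zero.

*Proof.* The laws of $(X,X')$ on $(C^1\times C\times C)^2$ have fixed marginals and are therefore tight. For each cube $Q$, both $\Lambda(Q)$ and $\Lambda'(Q)$ differ from $Y_n(Q)/n$ by $o_P(1)$. The map $X\mapsto\Lambda(Q)$ is continuous wherever $|\Gamma|=0$. Hence $\lambda=\lambda'$ almost everywhere, almost surely under any limit law.

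By Proposition 1, $\Gamma$ is the closure of the set of essential discontinuities of $\lambda$. So $\Gamma=\Gamma'$ under the limit law. Both $Z$ and $Z'$ change sign across this hypersurface, and $\mathbb T$ is connected, so $ZZ'$ is constant off $\Gamma$. After a change of sign, the two gradients point in the same direction on $\Gamma$. For regular fields they have length at least $1/A$ there, so the fields are aligned.

Alignment is an open condition and regularity is a closed one. The event in the lemma is thus a closed set that is null under every limit law. Apply the portmanteau theorem. ∎

Fix $\delta_0$ small compared with the graph neighborhoods. Charts $(y,i)$ of $X$ and $(y',i)$ of $X'$ are *matched* if $y'=y+te_i$ with $|t|\le\delta_0$. We use common coordinates for matched charts.

**Lemma 5.** Let $X,X'$ be regular. Take matched charts, the first of which is $(\ell,u)$-visible with $u\le1$. Suppose that $w>0$ satisfies

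$$
20c_0^{-1}\ell^\nu(M_\ell+M'_\ell)\le w\le\sup_{I_\ell}|\psi-\psi'|,
$$

and that $w^{H-\eta}/u$ is below a sufficiently small constant. Then there is a strip $S\subset\{s\in I_\ell,\ |v-\psi(s)|\le w\}$ with

$$
|S|\asymp w\ell^{d-1},\qquad|\Lambda(S)-\Lambda'(S)|\ge cu|S| .
$$

*Proof.* Let $p,p'$ attain the minima defining $M_\ell,M_\ell'$, and put $t=c_0w/8$. The two approximation errors sum to less than $t$, so $\sup|p-p'|\ge w/2$. By (P) and visibility, some cell $U$ has $|a_U|\ge u$ and $|p-p'|\ge4t$ throughout. Put

$$
S^+=\{s\in U,\ t<v-p(s)\le2t\},\qquad S^-=\{s\in U,\ -2t<v-p(s)\le-t\}.
$$

These strips lie on opposite sides of $\Gamma$ and on the same side of $\Gamma'$. By (R2),

$$
|\Lambda(S^+)-\Lambda(S^-)|\ge t|U|(cu-Cw^{H-\eta}),\qquad|\Lambda'(S^+)-\Lambda'(S^-)|\le Ct|U|w^{H-\eta}.
$$

One of the two strips therefore has the required property. ∎

### A.4 Indistinguishable perturbations

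Fix $T\ge1$ and an estimator $\hat Z$ as in Theorem 1. Let $B=B(x,\ell)$ with $n^{-1/D}\le\ell\le\ell_*$. Call $B$ *ambiguous* if $X$ is regular, $\operatorname{dist}(x,\Gamma)\le\ell/4$ and $\sup_B|J|\le Tu_\ell$. Call it *$\epsilon$-resolved* if $|\{\hat Z\ne Z\}\cap B|\le\epsilon\ell^D$.

**Lemma 6.** Uniformly in $x$, $\ell$ and $\epsilon\ge1/n$,

$$
P(B\text{ is ambiguous and }\epsilon\text{-resolved})\le C_T\sqrt\epsilon\,\ell u_\ell .
$$

*Proof.* Take a bump $0\le\chi\le1$ supported in $B$ and equal to one on $B(x,\ell/2)$. By (2), write $F=F_\xi=F^\circ+\xi h$ with $h=c\ell^\nu\chi$. The event $|\xi|>\log n$ has probability $o(n^{-2})$, which is negligible compared with the claimed bound.

Let $E^\circ$ be the event, determined by $(F^\circ,G_1,G_2)$, that $B$ is ambiguous for some $|\xi|\le\log n$. It implies $|F^\circ(x)|\le C\ell$ and $|J(x)|\le Tu_\ell$. These two variables are independent with bounded densities, so $P(E^\circ)\le C_T\ell u_\ell$.

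Condition on a point of $E^\circ$ and let $|\xi|\le\log n$. Since $\ell^{\nu-1}\log n\to0$, the gradients $\nabla F_\xi$ on $B$ are all within $o(1)$ of one vector, whose length lies in $[1/A,C]$. Each $F_\xi$ has a zero within $\ell/3$ of $x$. The sets $\{F_\xi>0\}$ increase with $\xi$, and

$$
\frac d{d\xi}\,|\{F_\xi>0\}\cap B|=\int_{\{F_\xi=0\}\cap B}\frac h{|\nabla F_\xi|}\asymp\ell^D.\tag{7}
$$

Let $P_\xi$ be the conditional law of $Y_n$. By (7) and the bound on $J$,

$$
\int\Big(\frac{dP_\xi}{dP_0}\Big)^2dP_0=\exp\Big(n\int\frac{(\lambda_\xi-\lambda_0)^2}{\lambda_0}\Big)\le\exp(C_Tnu_\ell^2\ell^D|\xi|)=e^{C_T|\xi|}.
$$

Again by (7), the values of $\xi$ for which a given classification resolves $B$ form a set of diameter at most $C\epsilon$. If the data were drawn from $P_0$ independently of $\xi$, resolution would therefore have probability at most $C\epsilon$. By Cauchy–Schwarz, its true conditional probability is at most $(C\epsilon\,Ee^{C_T|\xi|})^{1/2}$. Multiply by $P(E^\circ)$. ∎

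## Appendix B. Proofs

### Proof of Proposition 1

We use Bulinskaya's covering argument; see [2]. Let $f$ be a $C^{1+\gamma}$ random field, $0<\gamma<1$, on a compact $C^{1+\gamma}$ manifold of dimension $q$. Suppose that $(f,\nabla f)$ has a uniformly bounded density at each point.

Restrict to the event that the $C^{1+\gamma}$ norm is bounded by a given constant. A singular zero forces $|f|\le Ct^{1+\gamma}$ and $|\nabla f|\le Ct^\gamma$ at some point of a $t$-net. This has probability $O(t^{-q+1+\gamma+q\gamma})$, which tends to zero with $t$ if $1+\gamma>2q/(q+1)$.

Assumption 1 allows us to apply this to $F$ with $q=d$. When $\beta>1$, it also allows us to apply it to $J$ on $\Gamma$, conditionally on $F$, with $q=d-1$. Finally, given $F$, the jump is almost surely nonzero on a countable dense subset of $\Gamma$. ∎

### Proof of Proposition 2

Condition on $F$, and allow constants to depend on it. By shifting, $J=J^\circ+\zeta$ with $\zeta$ an independent nondegenerate normal variable. The monotone function $t\mapsto\sigma\{J^\circ\le t\}$ is differentiable almost everywhere, hence almost surely at $-\zeta$. So $\Theta$ exists and is finite.

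*Case $\beta>1$.* Near a crossing, $J$ is a $C^1$ coordinate on $\Gamma$ by Proposition 1. Hence $\Theta>0$.

*Case $\beta=1$.* By shifting, zero is almost surely neither the maximum nor the minimum of $J$ on any of the finitely many components of $\Gamma$. If there is a crossing, $J$ therefore takes both signs on some component. Since $\mathcal C$ is nowhere dense in $\Gamma$, it takes both signs in some coordinate cube.

In that cube, join a small ball where $J>0$ to a translate where $J<0$ by parallel segments. Each segment contains a zero. By Hölder continuity of any order $\gamma<1$, each contains an interval of length $c(X)u^{1/\gamma}$ on which $|J|\le u$. Fubini's theorem gives the claim.

*Case $\beta<1$.* We first find scales at which $J$ varies moderately, in the spirit of Kahane's slow points [9]. Let $Q_i(y)$ be the dyadic cube of side $2^{-i}$ containing $y$, and put

$$
V_i(y)=2^{i\beta}\sup_{3Q_i(y)}\big(|J^{(i)}|+2^{-i}|\nabla J^{(i)}|\big).
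$$

These variables are independent in $i$, and $Ee^{V_i(y)}\le C$ by (3). Their sum over $i\le N$ depends on $y$ only through $Q_N(y)$. A union bound over $2^{Nd}$ cubes and Borel–Cantelli give a constant $C_1$ such that, almost surely,

$$
\sup_y\sum_{i\le N}V_i(y)\le C_1N\quad\text{for all large }N.\tag{8}
$$

Let $J^{\le j}=\sum_{i\le j}J^{(i)}$. If $J(y)=0$, then $J^{\le j}(y)=-\sum_{i>j}J^{(i)}(y)$, and so

$$
2^{j\beta}\sup_{B(y,2^{-j})}|J^{\le j}|\le\sum_{i\ge0}2^{-\min(\beta,1-\beta)|i-j|}\,V_i(y).
$$

By (8), the average of the right side over $j\le N$ is eventually bounded by a deterministic constant. Thus there is $C_2$ such that, almost surely on $\{\mathcal C\neq\emptyset\}$, infinitely many of the events

$$
E_j=\Big\{\text{some }y\in\Gamma\text{ has }\sup_{B(y,2^{-j})}|J^{\le j}|\le C_22^{-j\beta}\Big\}
$$

occur.

Let $\mathcal F_j$ be generated by the blocks up to $j$. On $E_j$, choose such a point $y$ measurably with respect to $\mathcal F_j$, and put $\ell=2^{-j}$. The remainder $J-J^{\le j}$ is stationary with variance comparable to $\ell^{2\beta}$. Its increments over distances $r\le\ell$ have variance comparable to $r^{2\beta}$.

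Take $z,z'\in B(y,c\ell)$ with $c$ small. Given $\mathcal F_j$, the density of $J(z)$ near zero is at least $c\ell^{-\beta}$, and the joint density of $(J(z),J(z'))$ is at most $C\ell^{-\beta}|z-z'|^{-\beta}$. For small $u$, the variable

$$
u^{-1}\sigma\big(B(y,c\ell)\cap\{|J|\le u\}\big)
$$

therefore has conditional mean at least $c\ell^{d-1-\beta}$. Since $\beta<d-1$, its conditional second moment is at most $C\ell^{2(d-1-\beta)}$.

The Paley–Zygmund inequality and the reverse Fatou lemma give $P(\Theta>0\mid\mathcal F_j)\ge c$ on $E_j$, for all large $j$. By Lévy's zero–one law, $\Theta>0$ almost surely on the event that infinitely many $E_j$ occur. ∎

### Proof of the upper bounds in Theorems 1 and 2

We may assume that $X,X'$ are regular and that Lemmas 2(b) and 3(a) apply to both. By Lemma 4 we may also assume that they are $\delta$-aligned for a small fixed $\delta$, after replacing $(F',G_1',G_2')$ by $(-F',G_2',G_1')$ if necessary. This replacement leaves $\lambda'$, the charts and their visibility unchanged.

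Suppose $F(x)F'(x)\le0$. Then both fields increase at rate at least $b$ in a common coordinate direction, on a ball of fixed radius about $x$. So $x$ lies on a segment $[y,y']$ joining matched charts. All nearby parallel lines also give matched charts.

*Step 1: a uniform bound.* Put $w_*=\ell_*^{\nu-3\eta}$. Suppose that some matched pair has $|y-y'|\ge w_*$. By Lemma 1 and (5), Lemma 5 applies with $\ell=\ell_*$, $u=\ell_*^{H+\eta}$ and $w=w_*$. The resulting strip has $n|S|\to\infty$ and

$$
nu^2|S|\asymp\ell_*^{-\eta}.
$$

But Lemma 3(a), applied to both $X$ and $X'$, gives $nu^2|S|\le C(\log n)^4$. This is a contradiction for large $n$. So all matched pairs satisfy $|y-y'|<w_*$, and

$$
d_{\rm H}(\Gamma,\Gamma')\le w_*
$$

whenever $\Gamma\neq\emptyset$. Since $\eta$ is arbitrarily small, this proves the upper bound in Theorem 2.

*Step 2: a local bound.* Put $\ell_1=w_*^{1/\nu}$, and consider the scales $\ell=2^{-j}\ell_1\ge n^{-1/D}$ with $j\geq0$. Since $D\le d\nu$, they satisfy $\ell_*^{H+2d\eta}\le u_\ell\le1$. By (5), uniformly over these scales,

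$$
w_*^{H-\eta}=o(u_\ell).\tag{9}
$$

For each chart, let $\ell(y)$ be the smallest scale at which it is $(\ell,u_\ell)$-visible, or $\ell_1$ if there is none. Define

$$
\mathcal T_{\ell,j}=\{s\in I_\ell,\ |v-\psi(s)|\le3\cdot2^j\ell^\nu\},\qquad N_\ell=\sum_{j\ge0:\ 2^j\ell^\nu\le w_*}2^{-j}\,\Xi(\mathcal T_{\ell,j})^4 .
$$

Lemma 3(b) gives $E[N_\ell\mid X]\le C$.

For the matched pair through a misclassified point, put $\ell=\min(\ell(y),\ell'(y'))$. We claim that

$$
|y-y'|\le C\ell^\nu(1+M_\ell+N_\ell+M'_\ell+N'_\ell).\tag{10}
$$

Let $W=\sup_{I_\ell}|\psi-\psi'|$. Step 1 gives $W\le w_*$, which settles the case $\ell=\ell_1$. Otherwise one of the charts is $(\ell,u_\ell)$-visible, say the first.

If $W\le\ell^\nu(1+40c_0^{-1}(M_\ell+M_\ell'))$, the claim holds. If not, choose $j\ge0$ with $w=2^j\ell^\nu\le W<2w$. By (9), Lemma 5 applies. Its strip lies in both $\mathcal T_{\ell,j}$ and $\mathcal T'_{\ell,j}$, so

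$$
\Xi(\mathcal T_{\ell,j})+\Xi'(\mathcal T'_{\ell,j})\ge cu_\ell\sqrt{n2^j\ell^D}=c2^{j/2}.
$$

Hence $N_\ell+N_\ell'\ge c2^j$, which proves (10).

*Step 3: integration.* Put

$$
\rho(y)=\sum_{\ell\le\ell(y)}\ell^\nu(1+M_\ell+N_\ell).
$$

By (10), each misclassified point lies, along the chart direction, within $C\rho(y)$ of $y$ or within $C\rho'(y')$ of $y'$. Therefore

$$
|\{Z'\ne Z\}|\le C\int\rho\,d\sigma+C\int\rho'\,d\sigma'.\tag{11}
$$

The two integrals are the same function of $(X,Y_n)$ and of $(X',Y_n)$, so it suffices to bound the first.

At the smallest scale, $u_\ell\asymp1$. At any other scale, $\ell(y)\ge\ell$ implies that the chart is not $(\ell/2,u_{\ell/2})$-visible. Condition on $X$ to bound $N_\ell$, then on $F$ to apply Lemma 2(a), and finally use Lemma 1. This gives

$$
E\Big[1_{\{X\text{ regular}\}}\int\rho\,d\sigma\Big]\le C\sum_\ell\ell^\nu u_\ell\min(1,u_\ell\ell^{-H}).
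$$

For $\ell\le\ell_*$ the terms equal $n^{-1/2}\ell^{(\nu-d+1)/2}$, and their sum is $O(r_n)$ in each of the three regimes. For $\ell>\ell_*$ they equal $n^{-1}\ell^{1-d-H}$, and their sum is $O(\ell_*^{\nu+H})=O(r_n)$. Markov's inequality gives $L(Z',Z)\lesssim_Pr_n$. In particular, the aligned labeling is the one that attains $L$, with probability tending to one.

*Step 4: away from crossings.* Suppose a misclassified point has $|J|\ge\theta$. For large $n$, its chart has $|a_U|\ge\theta/2$ for all cells at all our scales. Hence $\ell(y)\le C_\theta n^{-1/D}$.

For such points, (11) holds with $\rho$ and $\rho'$ summed over the boundedly many scales below $C_\theta n^{-1/D}$. This proves part 3. If $\mathcal C=\emptyset$, then $|J|$ is bounded away from zero near $\Gamma$. So part 3 and Step 1 give the upper bound in part 2. ∎

### Proof of the lower bounds in Theorem 1

It suffices to bound $|\{\hat Z\ne Z\}|$ from below, since the same bound applies to $-\hat Z$.

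For a scale $n^{-1/D}\le\ell\le\ell_*$, fix $O(\ell^{-d})$ balls of radius $\ell$, with bounded overlap, whose centers form an $\ell/4$-net. Let $\Gamma_\ell\subset\Gamma$ be a set of points $y$ satisfying $\sup_{B(y,2\ell)}|J|\le Tu_\ell$. Select the balls whose centers lie within $\ell/4$ of $\Gamma_\ell$. For regular $X$ they are ambiguous, and there are at least $c\ell^{1-d}\sigma(\Gamma_\ell)$ of them.

By Lemma 6, the expected number of ambiguous $\epsilon$-resolved balls is at most $C_T\sqrt\epsilon\,\ell^{1-d}u_\ell$. So the number of selected balls that are not resolved is at least

$$
c\ell^{1-d}u_\ell\Big(\frac{\sigma(\Gamma_\ell)}{u_\ell}-W_\ell\Big),\qquad W_\ell\ge0,\quad EW_\ell\le C_T\sqrt\epsilon .\tag{12}
$$

The misclassified volume in the selected balls is therefore at least

$$
c\,\epsilon\,\ell^\nu u_\ell\Big(\frac{\sigma(\Gamma_\ell)}{u_\ell}-W_\ell\Big).\tag{13}
$$

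We apply this in four ways.

*(a) The classical scale.* Take $\ell=n^{-1/D}$, $T=2A$ and $\Gamma_\ell=\Gamma$. Then $u_\ell=1$, and $\sigma(\Gamma)>0$ on $\{\Gamma\neq\emptyset\}$. Taking $\epsilon$ small gives the lower bound $n^{-\nu/D}$. This covers part 2 and the case $\nu<d-1$.

*(b) The crossing scale, $\beta\ne1$.* Take $\ell=\ell_*$, so that $u_\ell=\ell^H$, and let $T\geq2$. Let $\Gamma_\ell$ consist of the points $y\in\Gamma$ where $|J(y)|\le u_\ell$ and the oscillation of $J$ on $B(y,2\ell)$ is at most $(T-1)u_\ell$.

By (4) with $r=0$, the oscillation condition fails with probability at most $C/T$. By shifting, it removes expected area at most $Cu_\ell/T$ from $\Gamma\cap\{|J|\le u_\ell\}$, given any $F$ satisfying (R1). Thus

$$
\sigma(\Gamma_\ell)/u_\ell\ge\Theta-V-o(1),\qquad V\geq0,\quad E[1_{\rm(R1)}V]\le C/T .
$$

Proposition 2 gives $\Theta>0$ on $\{\mathcal C\ne\emptyset\}$. Choose first $T$ large and then $\epsilon$ small. Outside an event of arbitrarily small probability, the bracket in (13) is then bounded below by a positive constant on $\{\mathcal C\ne\emptyset\}$. This gives the lower bound $\ell_*^{\nu+H}$, which is $r_n$ when $\nu>d-1$.

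*(c) The transition $\nu=d-1$, $\beta\ne1$.* Use all scales for which $u_\ell$ is a power of $8$ in $[n^{-2a},n^{-a}]$. Here $a>0$ is so small that $\ell^{H-\eta}=o(u_\ell)$ uniformly. The number of scales is comparable to $\log n$. Take $T=2$ and

$$
\Gamma_\ell=\Gamma\cap\{u_\ell/2<|J|\le u_\ell\}.
$$

On the selected balls, $u_\ell/3\le|J|\le2u_\ell$. So balls selected at different scales are disjoint. Moreover, $\sigma(\Gamma_\ell)/u_\ell\to\Theta/2$ uniformly, and $\ell^\nu u_\ell=n^{-1/2}$. Sum (13) over the scales and apply Markov's inequality to the average of the $W_\ell$. This gives the lower bound $n^{-1/2}\log n$.

*(d) The case $\beta=1$.* Take $\ell=n^{-1/(D+2-2\eta)}$, so that $u_\ell=\ell^{1-\eta}$. By (R2), the set $\Gamma_\ell=\Gamma\cap\{|J|\le u_\ell\}$ is admissible for a fixed $T$. On $\{\mathcal C\ne\emptyset\}$, Proposition 2 gives $\sigma(\Gamma_\ell)/u_\ell\ge\ell^\eta$ eventually.

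With $\epsilon=\ell^{3\eta}$ we have $W_\ell=o_P(\ell^\eta)$. So (13) gives the lower bound $\ell^{\nu+1+3\eta}$. As $\eta\downarrow0$, its exponent tends to $(\nu+1)/(D+2)$, which is the exponent of $r_n$ for $\nu\ge d-1$. ∎

### Proof of the lower bound in Theorem 2

Arguments (b) and (d) are valid for every $\nu$. Apply them to both $Z'$ and $-Z'$. By (12), on $\{\mathcal C\ne\emptyset\}$ and outside an event of arbitrarily small probability, the aligned labeling misclassifies volume at least $\epsilon\ell^D$ in some ambiguous ball.

Each misclassified point $x\in[y,y']$ satisfies $|F(x)|\le|F(y')|\le Cd_{\rm H}(\Gamma,\Gamma')$. Such points fill volume at most $C\ell^{d-1}d_{\rm H}(\Gamma,\Gamma')$ in that ball. Hence $d_{\rm H}(\Gamma,\Gamma')\ge c\epsilon\ell^\nu$. Taking $\eta$ small proves the claim for $\hat\Gamma=\Gamma'$.

For a general estimator, $X$ and $X'$ are independent and identically distributed given $(Y_n,\hat\Gamma)$. Jensen's inequality and the triangle inequality give

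$$
P\big(\mathcal C\ne\emptyset,\ d_{\rm H}(\hat\Gamma,\Gamma)\le t\big)^2\le P\big(\mathcal C\ne\emptyset,\ d_{\rm H}(\Gamma',\Gamma)\le2t\big),
$$

which completes the proof. ∎

### Priors on the parameters

Lemma 4 uses only almost sure properties of $X$ and the equality in law of $(X,Y_n)$ and $(X',Y_n)$. Lemma 5 and inequalities (10) and (11) are deterministic, with constants that do not involve $\tau_k$, $\kappa_k$ or $\mu_k$. The estimates in Lemmas 1, 2, 3 and 6 concern a single copy $(X,Y_n)$ and hold conditionally on these parameters. Dominated convergence therefore extends the resulting bounds in probability, and hence both theorems, to the hierarchical model. ∎
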